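# A sharp kernel regularity threshold for the integrated square error of density estimators with data-dependent bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $J_n$ be the integrated square error of a kernel density estimator whose bandwidth matrix $A_n$ depends on the data and is equivalent in probability to a deterministic $H_n$, where $H_n\to0$ and $n^2|\det H_n|\to\infty$. For bounded densities of positive Sobolev regularity we determine exactly which kernel classes, in a scale of logarithmic regularity, allow $A_n$ to be replaced by $H_n$ in the centred error. When the criterion holds, no rate is required of $A_n$. A central limit theorem then follows under a variance condition which is satisfied in the setting of Tenreiro (Statist. Probab. Lett. 53 (2001) 283). When the criterion fails, so does the central limit theorem, for a continuous compactly supported kernel and a selector with relative error at most $e^{-n}$. For smooth densities and the optimal scalar bandwidth we also find the exact rate that permits deterministic centring. An application to cross-validation includes some discontinuous densities.

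*MSC:* 62G07; 60F05

*Keywords:* Kernel estimators; Integrated square error; Random bandwidth; U-processes; Cross-validation

## 1. Introduction

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $\mathbb R^d$. For a function $G$ and an invertible matrix $H$, put $G_H(x)=|\det H|^{-1}G(H^{-1}x)$. The estimator of Rosenblatt (1956) and Parzen (1962) with kernel $K$ is $f_{n,H}(x)=n^{-1}\sum_iK_H(x-X_i)$. Its integrated square error and mean integrated square error are
$$I_n(H)=\int\{f_{n,H}(x)-f(x)\}^2dx,\qquad M_n(H)=EI_n(H).\tag{1}$$
Given a measurable selector $A_n=A_n(X_1,\dots,X_n)$ close to a deterministic $H_n$, we compare
$$J_n=I_n(A_n)\qquad\text{and}\qquad I_n=I_n(H_n).\tag{2}$$

Hall (1984) proved that $I_n$ is asymptotically normal (see also Bickel and Rosenblatt, 1973). Tenreiro (2001, Theorem 3) extended this to $J_n$ for scalar bandwidths $(1+\xi_n)h_n$ with $nh_n^d\to\infty$, densities with $m$ bounded continuous derivatives, and kernels of order $m$ with $\nu\ge2$ continuous derivatives. His theorem has two rate conditions. The first ties $\nu$ to the size of $\xi_n$: for $d=1$, $m=2$, $h_n\asymp n^{-1/5}$ and $\xi_n$ of order $n^{-1/10}$, it asks for ten derivatives of $K$. The second, at the optimal bandwidth, reads $\xi_n=o_p(n^{-d/(2d+4m)})$.

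We show that the first condition can be dropped, and we find the kernel regularity that takes its place. It is logarithmic, and it is fixed by the normalizing sequence, not by the accuracy of the selector. For example, let $f$ be bounded with $m$ square integrable derivatives, and let $h_n\asymp n^{-1/(d+2m)}$. Consider the bounded compactly supported kernels of order $m$ whose Fourier transform satisfies
$$\int|\widehat K(t)|^2\log^\gamma(e+|t|)\,dt<\infty .$$
The central limit theorem for $J_n-M_n(A_n)$ holds for all these kernels and all selectors with $\xi_n=o_p(1)$ if and only if
$$\gamma\ge\frac{d+4m}{2d+4m}.$$
For $d=1$ and $m=2$ the threshold is $9/10$. The general criterion, Theorem 2, allows full bandwidth matrices and any bounded density of positive Sobolev regularity. We also show, for $m\ge2$ and a nonvanishing leading bias term, that the second condition becomes necessary and sufficient once its exponent is halved.

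Several earlier works are close to ours. For smooth univariate $f$ and $K$, Hall and Marron (1987) controlled $I_n(h)-M_n(h)$ uniformly in $h$ and expanded $M_n$ to second order. Their results yield the central limit theorem for the cross-validation bandwidth, and our Theorem 3 uses the same expansion. Van Es (1992) studied that bandwidth for univariate densities with finitely many jumps or kinks. Nolan and Pollard (1987) applied chaining for U-processes to bandwidth selection. Li and Li (2010) used tightness in the bandwidth to dispense with rates for kernel test statistics under smoothness assumptions; see also Tenreiro (2022) for tests with data-based bandwidths. So the principle that tightness can replace a rate is known. What we add, and have not found elsewhere, is the exact range in which it is valid. The lower bound exploits the failure of uniform consistency of the empirical characteristic function on exponentially long intervals, a phenomenon identified by Csörgő and Totik (1983).

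Section 2 contains the assumptions, Section 3 the results and Section 4 the proofs.

## 2. Notation and standing assumptions

We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|_p$ for the Lebesgue norms. Put $\widehat G(t)=\int e^{it\cdot x}G(x)dx$, $\check G(x)=G(-x)$, $\varphi=\widehat f$ and $v_n=|\det H_n|$.

Fix a compact convex set $\mathcal S$ of invertible matrices which contains $\theta\,\mathrm{Id}$ for all $\theta$ near $1$. It may consist of scalar, diagonal or general matrices, according to the selector considered.

*Assumptions on the bandwidths.*

**(H)** $H_n\to0$ and $n^2v_n\to\infty$.

**(B)** $S_n:=H_n^{-1}A_n$ belongs to $\mathcal S$ with probability tending to one, and $S_n\to\mathrm{Id}$ in probability.

For an integer $m\ge1$, let $\mathcal K(m)$ be the set of bounded integrable $K$ with $\int K=1$ and $\int|u|^m|K(u)|du<\infty$ whose moments of degrees $1,\dots,m-1$ vanish. The function $L=K*\check K$ is even, bounded, continuous and integrable. For continuous $G$ define
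$$\Omega_{G,\delta}(u)=\sup\{|G_S(u)-G_T(u)|:S,T\in\mathcal S,\ |S-T|\le\delta\},\qquad \omega_G(\delta)=\|\Omega_{G,\delta}\|_1+\|\Omega_{G,\delta}\|_2 .$$

A *weight* is a function $\psi$ on $[1,\infty)$ such that $\psi(1)=1$, $\psi(x)/\sqrt x$ is nondecreasing and $\psi(x)/x$ is nonincreasing. The main examples are $x^\gamma$ with $1/2\le\gamma\le1$. With $\delta_k=\exp(-2^k)$, let $\mathcal K(m,\psi)$ consist of those $K\in\mathcal K(m)$ for which
$$\sum_{k\ge0}\psi(2^k)\,\omega_L(\delta_k)<\infty.\tag{3}$$

Any bound $\omega_L(\delta)\le C\delta^a$ with $a>0$ gives (3) for every weight. This covers the normal kernel. By the mean value theorem and Young's inequality, it also covers all kernels admitted by Tenreiro (2001), with $\mathcal S$ a small interval of scalar matrices. For compactly supported $K$, Proposition 5 below shows that (3) follows from
$$\|K\|_\psi^2:=\int|\widehat K(t)|^2\,\psi(\log(e+|t|))\,dt<\infty.\tag{4}$$
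In particular, the Epanechnikov and uniform kernels belong to $\mathcal K(2,\psi)$ for every weight.

*Assumption on the density.*

**(F)** $f$ is bounded and $\int|t|^{2\varepsilon}|\varphi(t)|^2dt<\infty$ for a given $\varepsilon\in(0,1]$. The value $\varepsilon=0$, which only requires $f$ to be bounded, is also allowed if, for some $a>0$,
$$\|K_S-K_T\|_1\le C|S-T|^a,\qquad S,T\in\mathcal S.\tag{5}$$

The normal, Epanechnikov and uniform kernels satisfy (5).

Put $\rho(t)=\min(|t|^m,|t|^\varepsilon)$ and
$$b_n^2=\int|\varphi(t)|^2\rho(H_n^\top t)^2dt,\qquad s_n=\frac1{n\sqrt{v_n}}+\frac{b_n}{\sqrt n}.\tag{6}$$
These sequences do not involve $K$. Under (H) and (F), $b_n\to0$ by dominated convergence. Since $|1-\widehat K|\le C\rho$, the bias satisfies $\|K_{H_n}*f-f\|_2\le Cb_n$. Finally, let $g_H=\check K_H*(K_H*f-f)$ and
$$\sigma_n^2=\frac{2\|f\|_2^2\|L\|_2^2}{n^2v_n}+\frac4n\operatorname{Var}g_{H_n}(X_1).\tag{7}$$
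As $f$ is bounded and $\|g_{H_n}\|_2\le Cb_n$, we have $\sigma_n=O(s_n)$.

## 3. Limit behaviour of $J_n$

We begin with an expansion which requires no rate of convergence in (B).

**Lemma 1.** *Assume (H) and (F), and let $K\in\mathcal K(m)$. Then*
$$U_n:=\frac{I_n-EI_n}{\sigma_n}\xrightarrow{d}N(0,1).$$
*If moreover $K\in\mathcal K(m,\psi)$ and (B) holds, then*
$$J_n-M_n(A_n)=I_n-EI_n+o_p\Big(s_n+\frac1{\psi(n)}\Big).\tag{8}$$

The first assertion is Hall's theorem in the generality we need. For U-statistics of this type, the range $n^2v_n\to\infty$ appears in Jammalamadaka and Janson (1986).

The remainder in (8) is $o_p(\sigma_n)$ under the two conditions
$$\liminf_{n\to\infty}\psi(n)s_n>0,\tag{9}$$
$$s_n=O(\sigma_n).\tag{10}$$
For $\psi(x)=x$, condition (9) follows from (H). Condition (10) holds whenever $nv_nb_n^2=O(1)$. For smooth densities with a nonvanishing leading bias term it holds for all scalar bandwidths satisfying (H), by Theorem 3.

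Write $D_n=M_n(A_n)-M_n(H_n)$.

**Theorem 1.** *Assume (H), (B), (F), (9) and (10), and let $K\in\mathcal K(m,\psi)$. Then*
$$J_n-EI_n=\sigma_nU_n+D_n+o_p(\sigma_n),\tag{11}$$
*and hence*
$$\frac{J_n-M_n(A_n)}{\sigma_n}\xrightarrow{d}N(0,1).\tag{12}$$
*The condition $D_n=o_p(\sigma_n)$ is sufficient for*
$$\frac{J_n-EI_n}{\sigma_n}\xrightarrow{d}N(0,1).\tag{13}$$
*It is also necessary if $\Pr(D_n\ge0)\to1$, in particular if $H_n$ minimizes $M_n$ over $H_n\mathcal S$.*

Our main result says that (9) is the exact condition, for each density and each bandwidth sequence.

**Theorem 2.** *Fix $m$, a weight $\psi$, a sequence satisfying (H), and a density satisfying (F) with $\varepsilon>0$. The following are equivalent.*

*(i) $\liminf_n\psi(n)s_n>0$.*

*(ii) For every $K\in\mathcal K(m,\psi)$ and every selector satisfying (B),*
$$J_n-M_n(A_n)=I_n-EI_n+o_p(s_n).$$

*(iii) For every $K\in\mathcal K(m,\psi)$ and every selector $A_n=(1+\xi_n)H_n$ with $|\xi_n|\le e^{-n}$,*
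$$J_n-EI_n=O_p(s_n).$$

*If (i) fails, there are a kernel and a selector as in (iii) for which $D_n=o(s_n)$ and $(J_n-EI_n)/s_n\to+\infty$ in probability along a subsequence. Thus both (12) and (13) fail. The kernel can be taken even, continuous, compactly supported and satisfying (4), and nonnegative if $m\le2$.*

So a kernel class works either for all selectors satisfying (B), or not even for all exponentially accurate ones. The theorem concerns classes; it does not characterize individual kernels.

**Corollary 1.** *Let $f$ be bounded with square integrable weak derivatives up to order $m$. Let $H_n=h_n\mathrm{Id}$ with $h_n\asymp n^{-1/(d+2m)}$, and let $\gamma>0$. Then (12) holds for all selectors satisfying (B) and all compactly supported $K\in\mathcal K(m)$ with $\int|\widehat K(t)|^2\log^\gamma(e+|t|)dt<\infty$ if and only if $\gamma\ge(d+4m)/(2d+4m)$.*

Indeed, with $\varepsilon=1$ we have $b_n=O(h_n^m)$, so $s_n\asymp\sigma_n\asymp n^{-(d+4m)/(2d+4m)}$. For $1/2\le\gamma\le1$, apply Theorems 1 and 2 with $\psi(x)=x^\gamma$. The other values follow by inclusion.

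We next evaluate $D_n$ for smooth densities. Let $q(t)=\frac{i^m}{m!}\int(t\cdot u)^mK(u)du$, and let $\Delta$ be the function with Fourier transform $q\varphi$. This is the usual leading bias term.

**Theorem 3.** *Let $f$ be bounded with square integrable weak derivatives up to order $m$, and take $\varepsilon=1$. Assume (H), (B) and (9), with $K\in\mathcal K(m,\psi)$, $H_n=h_n\mathrm{Id}$ and $A_n=(1+\xi_n)H_n$.*

*(a) If $\Delta\ne0$ or $nh_n^{d+2m}=O(1)$, then (10)–(12) hold, and*
$$D_n=\xi_n\Big\{2mh_n^{2m}\|\Delta\|_2^2-\frac{d\|K\|_2^2}{nh_n^d}+o_p\Big(\frac1{nh_n^d}+h_n^{2m}\Big)\Big\}.$$

*(b) If $m\ge2$, $\Delta\neq0$ and $h_n$ is a local minimizer of $h\mapsto M_n(h\,\mathrm{Id})$, then*
$$D_n=\frac{d(d+2m)\|K\|_2^2}{2nh_n^d}\,\xi_n^2\,(1+o_p(1)),$$
*and (13) holds if and only if $\xi_n=o_p(n^{-d/(4d+8m)})$.*

The leading term in (a) is the term $V_n$ of Tenreiro (2001). Taking $\psi(x)=x$, we recover his central limit theorem without his first rate condition. For $d=1$ and $m=2$, part (b) replaces his sufficient rate $o_p(n^{-1/10})$ by the exact rate $o_p(n^{-1/20})$.

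For least squares cross-validation, $D_n$ can be bounded without knowing any rate. The criterion is
$$CV_n(H)=\|f_{n,H}\|_2^2-\frac2{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j).$$

**Theorem 4.** *Let $f$ be bounded and take $\varepsilon=0$. Let $K\in\mathcal K(m)$ be even and continuous, with $\omega_K(\delta)\le C\delta^a$ for some $a>0$. Suppose that $H_n$ satisfies (H) and minimizes $M_n$ over $H_n\mathcal S$, and that $A_n$ minimizes $CV_n$ over $H_n\mathcal S$. Then (B) and (13) hold in each of the following cases.*

*(a) Condition (10) holds and, for every $\delta>0$,*
$$s_n^{-1}\inf\{M_n(H_nS)-M_n(H_n):S\in\mathcal S,\ |S-\mathrm{Id}|\ge\delta\}\to\infty.\tag{14}$$

*(b) $m=2$, $K\ge0$, $H_n=h_n\mathrm{Id}$, $\mathcal S=\{\theta\,\mathrm{Id}:c^{-1}\le\theta\le c\}$ for some $c>1$, and $\beta(h)=\|K_{h\mathrm{Id}}*f-f\|_2^2$ is regularly varying at zero with an index $r>0$.*

Case (b) includes, in every dimension, the Epanechnikov kernel applied to the uniform density on a cube, for which $r=1$.

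## 4. Proofs

Throughout, $n$ is large and $v=v_n$. We write $H$ for $H_n$, except in identities stated for every $H$. Constants $C$ do not depend on $n$. We denote by $P$ the law of $X_1$ and by $P_n$ the empirical measure.

**Proof of Lemma 1.** For an even integrable $G$, put
$$G^\circ(x,y)=G(x-y)-G*f(x)-G*f(y)+P(G*f),\qquad Q_n(G)=\frac1{n^2}\sum_{i\ne j}G^\circ(X_i,X_j).$$
For every $H$,
$$I_n(H)=\frac{L_H(0)}n+\frac1{n^2}\sum_{i\ne j}L_H(X_i-X_j)-2P_n(\check K_H*f)+\|f\|_2^2 .$$
Hoeffding's decomposition therefore gives, for every $H$,
$$I_n(H)-M_n(H)=Q_n(L_H)+2(P_n-P)g_H-\frac2n(P_n-P)(L_H*f).\tag{15}$$
The last term is at most $4\|L\|_1\|f\|_\infty/n=o(\sigma_n)$ in absolute value, uniformly in $H$. The other two terms are treated in four propositions.

The first is a maximal inequality with only two terms. The general moment inequality of Giné et al. (2000) has two further terms, which are too large here when $p$ is close to $n$. We avoid them by setting aside the heaviest rows and columns of a matrix, in the spirit of Latała (1999).

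**Proposition 1.** *Let $p\ge2$, and let $\mathcal G$ be a family of at most $e^p$ even functions with $|G|\le\Omega$ for all $G\in\mathcal G$. Then*
$$E\max_{G\in\mathcal G}|Q_n(G_H)|\le C\Big(\frac{\sqrt p\,\|\Omega\|_2}{n\sqrt v}+\frac{p\|\Omega\|_1}n\Big),$$
*where $C$ depends only on $\|f\|_\infty$.*

**Proof.** Let $(X_j')$ be an independent copy of the sample, and let $\zeta_i,\zeta'_j$ be independent random signs. The expected norm of a Banach space valued sum $\sum_{i\neq j}\Phi(X_i,X_j)$ is at most a universal constant times that of $\sum_{i\ne j}\Phi(X_i,X'_j)$ (de la Peña and Giné, 1999, Theorem 3.1.1). Applying this and then symmetrizing in each sample, we get
$$n^2E\max_G|Q_n(G_H)|\le CE\max_G\Big|\sum_{i\ne j}\zeta_i\zeta'_jG_H(X_i-X_j')\Big|.$$

Put $e_{ij}=\Omega_H(X_i-X'_j)$, $\mu=n\|f\|_\infty\|\Omega\|_1$ and
$$R^2=\sum_{i,j}e_{ij}^2+\sum_i\Big(\sum_je_{ij}-\mu\Big)_+^2+\sum_j\Big(\sum_ie_{ij}-\mu\Big)_+^2 .$$
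Given $X_i$, the $i$th row sum has mean at most $\mu$ and variance at most $n\|f\|_\infty\|\Omega\|_2^2/v$. The same holds for columns. Hence $ER^2\le3n^2\|f\|_\infty\|\Omega\|_2^2/v$.

Condition on both samples. Call a row or column of $(e_{ij})$ heavy if its sum exceeds $\mu+R/\sqrt p$. There are at most $p$ heavy rows and columns. By the Cauchy–Schwarz inequality their sums add up to at most $p\mu+\sqrt pR$. This bounds their contribution to the signed sum, simultaneously for all $G$ and all signs.

Let $c=(c_{ij})$ be the matrix $(1_{i\ne j}G_H(X_i-X'_j))$ with these rows and columns deleted. Its Hilbert–Schmidt norm is at most $R$. By Schur's test its operator norm is at most $\mu+R/\sqrt p$. The moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives
$$\Big(E_\zeta\Big|\sum c_{ij}\zeta_i\zeta_j'\Big|^p\Big)^{1/p}\le C(\sqrt p\,\|c\|_{HS}+p|c|)\le C(\sqrt pR+p\mu).$$
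The expected maximum of at most $e^p$ such variables is at most $e$ times this bound. Taking expectations over the samples finishes the proof. $\square$

We use one chaining scheme for both terms of (15). Choose $\delta_k$-nets $\mathcal N_k\subset\mathcal S$ with at most $\exp(C2^k)$ points, and let $\pi_kS$ be a point of $\mathcal N_k$ nearest to $S$. A *$k$-link* is a pair of points of $\mathcal N_k\cup\mathcal N_{k+1}$ at distance at most $3\delta_k$. There are at most $\exp(C2^k)$ such pairs. For a function $Y$ on $\mathcal S$, write $\operatorname{osc}_kY=\sup_{|S-T|\le\delta_k}|Y(S)-Y(T)|$. Telescoping gives, for $k_1\ge k_0$,
$$\operatorname{osc}_{k_0}Y\le3\sum_{k=k_0}^{k_1}\max_{k\text{-links }(S,T)}|Y(S)-Y(T)|+2\sup_S|Y(S)-Y(\pi_{k_1}S)|.\tag{16}$$
The processes below are continuous in $S$, so their oscillations are measurable.

**Proposition 2.** *If $G$ is even, continuous and integrable, and $2^{k_0}\le n$, then*
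$$E\operatorname{osc}_{k_0}\{S\mapsto Q_n(G_{HS})\}\le C\Big(\frac1{n\sqrt v}+\frac1{\psi(n)}\Big)\sum_{k\ge k_0}\psi(2^k)\omega_G(\delta_k).$$

**Proof.** Note that $G_{HS}=(G_S)_H$, and that $\Omega_{G,3\delta}\le3\Omega_{G,\delta}$ because $\mathcal S$ is convex. Use (16) with $2^{k_1}\le n<2^{k_1+1}$. By Proposition 1, the maximum over $k$-links has expectation at most
$$C\omega_G(\delta_k)\Big(\frac{2^{k/2}}{n\sqrt v}+\frac{2^k}n\Big).$$
With $\Omega=\Omega_{G,\delta_{k_1}}$, the last supremum in (16) is at most
$$n^{-2}\sum_{i\ne j}\Omega_H(X_i-X_j)+3\|f\|_\infty\|\Omega\|_1 .$$
The expectation of this bound is at most $C\omega_G(\delta_{k_1})\le 2C\omega_G(\delta_{k_1})2^{k_1}/n$. Finally, $2^{k/2}\le\psi(2^k)$, and $2^k/n\le\psi(2^k)/\psi(n)$ when $2^k\le n$. $\square$

**Proposition 3.** *Assume (H) and (F), and let $K\in\mathcal K(m)$. There is $a\in(0,1]$ such that, for both $u_S=g_{HS}$ and $u_S=K_{HS}*f$,*
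$$E\operatorname{osc}_{k_0}\{S\mapsto(P_n-P)u_S\}\le Cs_n\sum_{k\ge k_0}2^k\delta_k^a .$$
*Moreover, $|M_n(HS)-M_n(HT)|\le Cn|S-T|^a$ for $S,T\in\mathcal S$.*

**Proof.** Let $\delta=|S-T|$ and $\chi(t)=\widehat K(S^\top t)-\widehat K(T^\top t)$. The moment conditions give $|\nabla\widehat K(t)|\le C\min(1,|t|^{m-1})$. Hence
$$|\chi(t)|\le C\min(1,\delta|t|,\delta|t|^m),\qquad \|\chi\|_2\le C .$$
We claim that, for some $a\in(0,1]$,
$$\|\chi/\rho\|_\infty+\|\chi/\rho\|_2\le C\delta^a.\tag{17}$$

If $\varepsilon>0$, then $|\chi|\le C\delta^\varepsilon\rho$. Splitting the integral at $|t|=R\ge1$ gives $\|\chi/\rho\|_2^2\le C(\delta^{2\varepsilon}R^d+R^{-2\varepsilon})$, and we take $R=\max(1,\delta^{-\varepsilon/d})$.

If $\varepsilon=0$, then $|\chi/\rho|\le C\delta$ on the unit ball, and $\rho=1$ outside it. Both $\|\chi\|_\infty$ and $\|\chi\|_2^2$ are at most $C\|K_S-K_T\|_1$, so (5) gives (17).

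For either choice of $u_S$ we have $|\widehat u_S(t)-\widehat u_T(t)|\le C|\varphi(t)||\chi(H^\top t)|$. Plancherel's identity, Fourier inversion and the Cauchy–Schwarz inequality now yield
$$\|u_S-u_T\|_2\le Cb_n\delta^a,\qquad\|u_S-u_T\|_\infty\le Cb_nv^{-1/2}\delta^a.\tag{18}$$
For at most $e^p$ functions $u$, with $p\ge1$, Bernstein's inequality gives (van der Vaart, 1998, Lemma 19.33)
$$E\max|(P_n-P)u|\le C\Big(\sqrt{p/n}\,\max\|u\|_{L^2(P)}+(p/n)\max\|u\|_\infty\Big).$$
Since $f$ and $(b_n)$ are bounded, the maximum over $k$-links has expectation at most $C2^k\delta_k^as_n$. Let $k_1\to\infty$ in (16); the last term vanishes by (18).

The final assertion follows from (18), the bound $1/(nv)\le n$ and the identity, valid for every $H$,
$$M_n(H)=\frac{\|K\|_2^2}{n|\det H|}+\|K_H*f-f\|_2^2-\frac1n\|K_H*f\|_2^2.\qquad\square\tag{19}$$

**Proposition 4.** *Under (H), if $f$ is bounded and $K\in\mathcal K(m)$, then*
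$$\sigma_n^{-1}\{Q_n(L_H)+2(P_n-P)g_H\}\xrightarrow{d}N(0,1).$$

**Proof.** We follow the martingale method of Hall (1984). Put
$$u=\frac{2(g_H-Pg_H)}{n\sigma_n},\qquad\Phi=\frac{2(L_H)^\circ}{n^2\sigma_n},\qquad Y_j=u(X_j)+\sum_{i<j}\Phi(X_i,X_j).$$
The statistic is the sum of the martingale differences $Y_j$. As $f*\check f$ is bounded and continuous,
$$vEL_H(X_1-X_2)^2=\int L(z)^2(f*\check f)(Hz)dz\to\|L\|_2^2\|f\|_2^2 .$$
The centring terms in $(L_H)^\circ$ are bounded, so $\sum_jEY_j^2\to1$ by (7).

Let $V=\sum_jE(Y_j^2\mid X_1,\dots,X_{j-1})$. By the martingale central limit theorem (Heyde and Brown, 1970), it suffices to show that $\sum_jEY_j^4\to0$ and $\operatorname{Var}V\to0$.

Using $\sigma_n^{-1}\le Cn\sqrt v$ and $\|g_H\|_\infty\le C$, we obtain $nPu^2\le1$, $\|u\|_\infty\le C\sqrt v$ and
$$\|\Phi\|_\infty\le\frac C{n\sqrt v},\qquad\sup_xE\Phi(x,X_1)^2\le\frac C{n^2},\qquad\sup_xE|\Phi(x,X_1)|\le\frac{C\sqrt v}n .$$
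Conditioning on $X_j$ in the $j$th term gives
$$\sum_jEY_j^4\le C\big(nPu^4+n^2E\Phi(X_1,X_2)^4+n^{-1}\big)\le C\Big(v+\frac1{n^2v}+\frac1n\Big)\to0 .$$

Let $\mathcal T$ be the operator on $L^2(P)$ with kernel $\Phi$. Its norm is at most $C\sqrt v/n$ by Schur's test, and its Hilbert–Schmidt norm is at most $C/n$. The kernel $\Gamma(x,y)=E\Phi(x,X_1)\Phi(y,X_1)$ of $\mathcal T^2$ is centred in each variable. It satisfies $\Gamma(x,x)\le Cn^{-2}$ and $E\Gamma(X_1,X_2)^2\le Cvn^{-4}$. Also $P(\mathcal Tu)^2\le Cvn^{-3}$. Since
$$V=nPu^2+\sum_i(n-i)\{2\mathcal Tu(X_i)+\Gamma(X_i,X_i)\}+2\sum_{i<j}(n-j)\Gamma(X_i,X_j),$$
we get $\operatorname{Var}V\le C(v+1/n)\to0$. $\square$

The first assertion of Lemma 1 follows from (15) and Proposition 4. For the second, fix $k_0$. With probability tending to one, $S_n\in\mathcal S$ and $|S_n-\mathrm{Id}|\le\delta_{k_0}$. On this event, $|J_n-M_n(A_n)-I_n+EI_n|$ is bounded by a constant times the oscillations in Propositions 2 and 3 (with $G=L$ and $u_S=g_{HS}$), plus $C/n$. The two series in those propositions tend to zero as $k_0\to\infty$, the first by (3). Markov's inequality gives (8). $\square$

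**Proof of Theorem 1.** Everything except necessity is immediate from Lemma 1. Suppose that (13) holds and $\Pr(D_n\ge0)\to1$. Then $U_n$ and $U_n+D_n^+/\sigma_n$ have the same limit law. The nonnegative variable $\arctan(U_n+D_n^+/\sigma_n)-\arctan U_n$ therefore has expectation tending to zero. As $(U_n)$ is tight, $D_n^+/\sigma_n\to0$ in probability, and so $D_n=o_p(\sigma_n)$. $\square$

**Proof of Theorem 2.** Lemma 1 shows that (i) implies (ii). For a selector as in (iii), Proposition 3 gives $|D_n|\le Cne^{-an}=o(s_n)$. Since $I_n-EI_n=O_p(s_n)$, (ii) implies (iii). It remains to construct the example when (i) fails. We need two more propositions.

**Proposition 5.** *A compactly supported $K\in\mathcal K(m)$ satisfying (4) belongs to $\mathcal K(m,\psi)$.*

**Proof.** The functions $L_S$, $S\in\mathcal S$, are supported in a common ball, and $S^{-1}$ and $|\det S|^{-1}$ are Lipschitz on $\mathcal S$. Since $\widehat L=|\widehat K|^2$, Fourier inversion gives
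$$\omega_L(\delta)\le C\int|\widehat K(t)|^2\min\{1,\delta(e+|t|)\}dt,\qquad \delta\le1 .$$
So it suffices to show that $\sum_k\psi(2^k)\min(1,e^{x-2^k})\le C\psi(x)$ for $x\ge1$. If $2^k\le2x$, then $\psi(2^k)\le(2^k/2x)^{1/2}\psi(2x)$, and these terms add up to at most $C\psi(2x)\le2C\psi(x)$. The others add up to at most $\sum_k2^k\exp(-2^{k-1})<\infty$. $\square$

Fix a smooth compactly supported $w$ with $0\le w\le1$ and $\kappa:=Pw^2>0$. Let $\lambda=\lambda(n)$ be the least multiple of $2\pi$ which is at least $e^{4n}$, and let $e_1$ be the first coordinate vector. For $1\le l\le5^n$ put
$$\theta_l=1+le^n/\lambda,\qquad\tau_l=\lambda\theta_l(H^\top)^{-1}e_1,\qquad z_l(x)=w(x)\cos(\tau_l\cdot x).$$
Since $5<e^2$, all the $\theta_l$ lie in $[1,1+e^{-n}]$.

**Proposition 6.** *Under (H) and (F) with $\varepsilon>0$, $\Pr(\max_lP_nz_l>\kappa/24)\to1$.*

**Proof.** For $u=w$ or $u=w^2$, the Fourier transform of $uf$ is $(2\pi)^{-d}\widehat u*\varphi$. In the convolution at $\tau$, one of the two arguments has norm at least $|\tau|/2$. The Cauchy–Schwarz inequality and (F) thus give $|\widehat{uf}(\tau)|\le C|\tau|^{-\varepsilon}$.

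As $|H|\le1$, the vectors $\tau_l$, $2\tau_l$ and $\tau_l\pm\tau_{l'}$, for $l\ne l'$, have norm at least $e^n$. Hence, uniformly in $l\ne l'$,
$$Pz_l=O(e^{-\varepsilon n}),\qquad P(z_lz_{l'})=O(e^{-\varepsilon n}),\qquad Pz_l^2=\kappa/2+O(e^{-\varepsilon n}).$$
Let $Z_l=\prod_{i=1}^n(1+z_l(X_i))\ge0$. Then $EZ_l=1+o(1)$ and $EZ_lZ_{l'}=1+o(1)$ uniformly, while $EZ_l^2\le4^n$. Therefore $5^{-n}\sum_lZ_l\to1$ in $L^2$.

On the other hand, $\sqrt{1+z}\le1+z/2-z^2/12$ for $|z|\le1$, so $EZ_l^{1/2}\le Ce^{-\kappa n/24}$. It follows that
$$E\big[Z_l1\{Z_l\le e^{\kappa n/24}\}\big]\le e^{\kappa n/48}EZ_l^{1/2}\le Ce^{-\kappa n/48}.$$
So the terms with $Z_l\le e^{\kappa n/24}$ contribute $o_p(1)$ to the average. With probability tending to one, some $Z_l$ must exceed $e^{\kappa n/24}$. To conclude, note that $\log Z_l\le nP_nz_l$. $\square$

*The kernel.* Let $W$ be the $(m+1)$-fold convolution power of the uniform density on $[-1/2,1/2]^d$. It is even, Lipschitz and compactly supported. Its Fourier transform vanishes, together with all derivatives up to order $m$, at the nonzero points of $2\pi\mathbb Ze_1$. Let $K^{(0)}\in\mathcal K(m)$ be even, Lipschitz and compactly supported. We take $K^{(0)}=W$ if $m\le2$, and a suitable finite linear combination of dilates of $W$ otherwise.

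As (i) fails, we can choose integers $n_j$ such that, with $\lambda_j=\lambda(n_j)$,
$$\psi(n_j)s_{n_j}\le8^{-j},\qquad n_{j+1}\ge\lambda_j .$$
Define
$$\alpha_j=2^{-j}\psi(n_j)^{-1/2},\qquad W^{(j)}(u)=W(u)\cos(\lambda_ju_1),\qquad K=K^{(0)}+\sum_{j\ge1}\alpha_jW^{(j)} .$$
Since $\sum\alpha_j\le1$, $K$ is even, continuous and compactly supported, and it is nonnegative if $m\le2$. The moments of $W^{(j)}$ of degrees $0,\dots,m$ vanish, so $K\in\mathcal K(m)$.

We have $\widehat{W^{(j)}}(t)=\{\widehat W(t+\lambda_je_1)+\widehat W(t-\lambda_je_1)\}/2$. Because $\psi$ is nondecreasing and $\psi(xy)\le y\psi(x)$ for $x,y\ge1$,
$$\psi(\log(e+|t|+\lambda_j))\le C\psi(n_j)\log(e+|t|).$$
Hence $\|W^{(j)}\|_\psi^2\le C\psi(n_j)$ and $\|K\|_\psi\le C+C\sum_j2^{-j}$. Thus (4) holds, and $K\in\mathcal K(m,\psi)$ by Proposition 5.

*Isolating one frequency.* Let $n=n_j$, $\lambda=\lambda_j$ and $1\le\theta\le1+e^{-n}$. Constants below do not depend on $j$, $\theta$ or the sample. With $K^{(j-1)}=K^{(0)}+\sum_{i<j}\alpha_iW^{(i)}$, write
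$$f_{n,H/\theta}-f=F_\theta+\alpha_jG_\theta+R_\theta,\qquad F_\theta=K^{(j-1)}_{H/\theta}*P_n-f,\qquad G_\theta=W^{(j)}_{H/\theta}*P_n .$$
Convolution with $P_n$ does not increase $L^2$ norms, and $v^{-1/2}\le n$. The Lipschitz constant of $K^{(j-1)}$ is at most $C\lambda_{j-1}\le Cn$. Also $\sum_{i>j}\alpha_i\le n_{j+1}^{-1/4}\le e^{-n}$. Therefore
$$\|F_\theta\|_2+\|G_\theta\|_2\le Cn,\qquad\|F_\theta-F_1\|_2\le Cn^2e^{-n},\qquad\|R_\theta\|_2\le Cne^{-n}.$$

Let $\Pi$ be the orthogonal projection onto the frequencies $\{t:|H^\top t|\le\lambda/2\}$. We use the bound $\int_{|t|>R}|\widehat G|^2\le C\|\nabla G\|_2^2/R^2$ for $G=K^{(j-1)}$ and $G=W$. Together with (6), it gives
$$\|(1-\Pi)K^{(j-1)}_{H/\theta}\|_2\le\frac{Cn^2}\lambda,\qquad\|\Pi W^{(j)}_{H/\theta}\|_2\le\frac{Cn}\lambda,\qquad\|(1-\Pi)f\|_2\le C\lambda^{-\varepsilon}.\tag{20}$$
Consequently
$$|\langle F_\theta,G_\theta\rangle|\le\|(1-\Pi)F_\theta\|_2\|G_\theta\|_2+\|F_\theta\|_2\|\Pi G_\theta\|_2\le Cn^3\lambda^{-\varepsilon}.$$
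Expanding the squares, we obtain
$$I_n(H/\theta)-I_n(H)=\alpha_j^2\big(\|G_\theta\|_2^2-\|G_1\|_2^2\big)+O(n^3e^{-\varepsilon n}).\tag{21}$$

Along $(n_j)$ we have $(nv)^{-1/2}\le\psi(n)s_n\to0$. By (20),
$$\|W^{(j)}_H*f\|_2\le\|\Pi W^{(j)}_H\|_2+\|(1-\Pi)f\|_2\to0 .$$
It follows that
$$E\|G_1\|_2^2\le\frac{\|W\|_2^2}{nv}+\|W^{(j)}_H*f\|_2^2\to0.\tag{22}$$

*The selector.* For $n=n_j$, let $l$ be the first index maximizing $P_nz_l$, and set $A_n=H/\theta_l$. For other $n$ set $A_n=H_n$. Then $|\xi_n|\le e^{-n}$. For $n=n_j$, a change of variables gives
$$\langle G_{\theta_l},z_l\rangle=\frac1n\sum_i\int W(u)\cos(\lambda u_1)\,w(X_i+A_nu)\cos(\tau_l\cdot X_i+\lambda u_1)\,du .$$
Replacing $w(X_i+A_nu)$ by $w(X_i)$ causes an error $O(|H|)$. Since $\widehat W(2\lambda e_1)=0$, the resulting expression equals $P_nz_l/2$.

Now $\|z_l\|_2\le\|w\|_2$, so Proposition 6 shows that $\|G_{\theta_l}\|_2\ge\kappa/(50\|w\|_2)$ with probability tending to one. Moreover $\alpha_j^2/s_{n_j}\ge2^j$ and $s_n\ge1/n$. By (21) and (22), there is $c>0$ such that
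$$\Pr\big(J_{n_j}-I_{n_j}\ge c\,2^js_{n_j}\big)\to1 .$$
Since $I_n-EI_n=O_p(s_n)$, we conclude that $(J_n-EI_n)/s_n\to+\infty$ in probability along $(n_j)$. Finally, $D_n=o(s_n)$ and $\sigma_n=O(s_n)$, so (12) and (13) both fail. $\square$

**Proof of Theorem 3.** Write $h=h_n$. By Taylor's formula, for $0\le j\le\min(m,2)$ and each $t$,
$$|\partial_\theta^j\{\widehat K(\theta ht)-1\}|\le C|ht|^m,\qquad h^{-m}\partial^j_\theta\{\widehat K(\theta ht)-1\}\to q(t)\,\partial_\theta^j\theta^m,\tag{23}$$
uniformly in $\theta\in[1/2,2]$. By dominated convergence, $h^{-m}g_H\to\Delta$ in $L^2$. Hence $h^{-2m}\operatorname{Var}g_H(X_1)\to\operatorname{Var}\Delta(X_1)$. Also $b_n=O(h^m)$. So (10) holds if $nh^{d+2m}=O(1)$ or if $\operatorname{Var}\Delta(X_1)>0$.

This variance is positive whenever $\Delta\ne0$. Indeed, $\Delta$ is a linear combination of weak derivatives of $f$, and these vanish almost everywhere on $\{f=0\}$. Zero variance would therefore give $\Delta=c1_{\{f>0\}}$ with $c\ne0$. As $\Delta\in L^2$, it would then be integrable with nonzero integral. This contradicts $q(0)\varphi(0)=0$.

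By (19), (23) and dominated convergence,
$$M_n(\theta H)=\frac{\|K\|_2^2}{nh^d}\theta^{-d}+h^{2m}\|\Delta\|_2^2\theta^{2m}+o\Big(\frac1{nh^d}+h^{2m}\Big)\tag{24}$$
in $C^1[1/2,2]$, and in $C^2[1/2,2]$ if $m\ge2$. The mean value theorem and Theorem 1 give (a).

In case (b), the first derivative vanishes at $\theta=1$. Hence $nh^{d+2m}\to d\|K\|_2^2/(2m\|\Delta\|_2^2)$. By (24), the second derivative is $(1+o(1))d(d+2m)\|K\|_2^2/(nh^d)$ as $n\to\infty$ and $\theta\to1$. Taylor's formula gives the stated expression for $D_n$. In particular $\Pr(D_n\ge0)\to1$. Since $\sigma_n\asymp1/(nh^{d/2})$, Theorem 1 shows that (13) is equivalent to $\xi_n^2=o_p(h^{d/2})$. $\square$

**Proof of Theorem 4.** The assumption on $\omega_K$ gives (5) and the integrability of $\sup_{S\in\mathcal S}|K_S|$. By Young's inequality, $\omega_L\le C\omega_K$. Thus $K\in\mathcal K(m,\psi)$ with $\psi(x)=x$, and (9) holds.

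Let $Y_n(S)=CV_n(HS)-M_n(HS)+\|f\|_2^2$. Hoeffding's decomposition gives
$$Y_n(S)=I_n(HS)-M_n(HS)-2(P_n-P)(K_{HS}*f)-\frac{2n}{n-1}Q_n(K_{HS}).$$
Apply (15), Proposition 2 with $G=L$ and $G=K$, and Proposition 3. They give finite constants $c_k\to0$ such that
$$\limsup_ns_n^{-1}E\operatorname{osc}_kY_n\le c_k.\tag{25}$$
The two minimizing properties imply
$$0\le D_n\le Y_n(\mathrm{Id})-Y_n(S_n).\tag{26}$$

(a) Every point of $\mathcal S$ is joined to $\mathrm{Id}$ within $\mathcal S$ by a bounded number of steps of length at most $\delta_0$. So (25) and (26) give $D_n=O_p(s_n)$, and (14) yields (B). Using (25) and (26) again, now with $k$ large, we get $D_n=o_p(s_n)$. Theorem 1 gives (13).

(b) Let $y_n=nh_n^d\beta(h_n)$. By (19) and the uniform convergence theorem for regularly varying functions,
$$nh_n^dM_n(\theta H)=\|K\|_2^2\theta^{-d}+y_n\theta^r(1+o(1))+o(1)$$
uniformly on $[c^{-1},c]$. The left side is minimized at the interior point $\theta=1$. This rules out $y_n\to\infty$ along a subsequence, and it forces every limit point of $(y_n)$ to equal $d\|K\|_2^2/r$. The limit function has $\theta=1$ as its only minimizer. So the infimum in (14) is at least a positive multiple of $1/(nh_n^d)$.

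Since $K$ is an even probability density with finite second moments, $1-\widehat K(t)\ge c'\min(1,|t|^2)$ for some $c'>0$. Hence $b_n^2\le C\beta(h_n)=O(1/(nh_n^d))$, and $s_n\asymp\sigma_n\asymp1/(nh_n^{d/2})$. Thus (10) and (14) hold, and case (a) applies. $\square$
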